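\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Multi-Slot Contracts and Centralization\\ under Proposer-Builder Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahrani, Garimidi, and Roughgarden showed that proposer-builder separation equalizes proposers' expected rewards up to a factor of $1+O(1/\log k)$ when $k$ builders have i.i.d.\ rewards with a monotone hazard rate (MHR). Their proposers sell one slot at a time. We let a proposer commit to one contract for all of its slots in a window of $N$ slots, provided that no truthful builder ever loses money in a slot. Rewards are independent across slots, and proposers are identical except for their stake. We prove three results.
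\begin{enumerate}
\item In the worst case over MHR distributions, a proposer with $2\le m\le k$ slots earns
\[
1+\Theta\left(\frac{m\log(ek/m)}{k\log k}\right)
\]
times as much per slot as a proposer with one slot. For $m\ge k$ the factor is $1+\Theta(1/\log k)$, so the earlier guarantee cannot be improved once such contracts are allowed.

\item For exponential rewards and $M=N/(k\log k)$ above an absolute constant, every mixed equilibrium of the staking game with $n$ proposers has expected Herfindahl index
\[
\Theta\left(\frac1n+\frac{1}{\log k}\Big(\frac{\log M}{M}\Big)^{1/3}\right).
\]

\item For every MHR distribution and all $k,N\ge2$, if proposers restake their contracts' expected revenue, then one proposer's share tends to~$1$ almost surely. We determine the exponent of convergence.
\end{enumerate}
The proofs rest on revenue bounds for dynamic auctions that are tight in the number of bidders and the number of rounds simultaneously.
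\end{abstract}

\section{Introduction}\label{s:intro}

\paragraph{What proposer-builder separation guarantees.}
Under proposer-builder separation (PBS), the validator chosen for a slot sells the right to fill the block to one of a few specialized builders. The design is meant to let an unsophisticated validator earn as much per slot as a sophisticated one.

Bahrani, Garimidi, and Roughgarden~\cite{BGR} made this argument precise. They showed that differences in per-slot rewards concentrate stake, both at equilibrium and under repeated reinvestment. They then showed that $k$ builders with i.i.d.\ MHR rewards reduce these differences to a factor of $1+O(1/\log k)$, as long as no proposer builds better blocks than the builders do. The bound decays slowly, and $k$ is small in practice, so it is natural to ask for a better one.

\paragraph{An advantage that PBS creates.}
Selling a slot means leaving some profit to the buyer, because only a builder knows what its block is worth. A seller who meets the same buyers repeatedly can recover part of this profit, for example with loyalty discounts or deferred rebates. A proposer's number of slots is proportional to its stake, so these tools are worth more to large proposers than to small ones. The advantage needs no private order flow, no block-building skill, and no consecutive slots. Identical validators who built their own blocks would have no such advantage over one another.

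\paragraph{Goal of this paper.}
We keep the builders of~\cite{BGR}, remove every difference in skill between proposers, and allow contracts that span several slots. We then ask two questions.
\begin{enumerate}
\item How well does PBS equalize rewards, and how many slots does a proposer need to reach the worst case?
\item Is the advantage of size enough to concentrate stake (a)~at equilibrium, or (b)~in the long run?
\end{enumerate}

\subsection{Overview of Results}

All of the results assume that proposers can commit to contracts, that contracts never impose a loss on a truthful builder, and that builders' rewards are i.i.d.\ across builders and slots.
\begin{enumerate}
\item Section~\ref{s:premium} answers question~1. Theorem~\ref{t:premium} determines the worst-case premium of $m$ slots over one slot among MHR distributions, up to absolute constants, for all $m,k\ge2$. It is $\Theta(1/k)$ for two slots, and it reaches $\Theta(1/\log k)$ exactly when $m=\Omega(k)$. For exponential rewards, the theorem also gives the rate at which revenue approaches the full value of the block.

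\item Section~\ref{s:econ} answers question~2(a) for exponential rewards and windows of at least a large constant times $k\log k$ slots. Theorem~\ref{t:eq} determines the concentration of every mixed equilibrium up to constants. For fixed $k$, at least half of the stake is held in expectation by $O((N/\log N)^{1/3})$ proposers, however many could enter.

\item Section~\ref{s:prob} answers question~2(b) for every MHR distribution, in a process where proposers restake their expected revenue. Theorem~\ref{t:urn} shows that windows of two slots already lead to monopoly with probability~$1$, and it gives the speed.
\end{enumerate}
As an example, with five builders and exponential rewards, a proposer with $1000$ slots earns at least $49\%$ more per slot than one who runs the optimal auction for a single slot.

These results do not contradict the theorems of~\cite{BGR}, and our lower bounds do not apply to their one-slot model. The proof of their guarantee bounds a proposer's revenue by the value of the best block, so it applies to multi-slot contracts too. We show that in this generality the guarantee has the right order.

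\subsection{Related Work}

\paragraph{PBS and validator concentration.}
The builder model, the staking game, and the staking process are adapted from~\cite{BGR}. Liu et al.~\cite{ePBS} observe that commitment power within a slot can favor institutional proposers. Their full-commitment benchmark is Myerson's auction, which is what our \emph{smallest} proposer runs. Multi-block MEV~\cite{JWR} is a different advantage of size, which comes from controlling consecutive blocks. Arnosti and Weinberg~\cite{AW} show that exogenous economies of scale concentrate a mining contest; here the economies of scale are derived from the block auction. When the reward for a slot does not depend on its proposer, stake shares are martingales~\cite{RS}, and Ma, Tang, and Yao~\cite{MTY} obtain this conclusion in a model of PBS.

\paragraph{Dynamic auctions.}
Our contracts are dynamic auctions with ex-post individual rationality. Papadimitriou et al.~\cite{PPPR} showed that such auctions can beat separate optimal auctions, much as mixed bundling does in static settings~\cite{MMW}. Ashlagi et al.~\cite{ADH} and Mirrokni et al.~\cite{bank,virtual} characterize optimal ones. Balseiro et al.~\cite{BMP} show that a seller facing one buyer approaches the full surplus over a long horizon. From this literature we borrow the ideas of deferring a buyer's utility in an account and of allocating by history-dependent virtual values.

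The closest quantitative work is by Liu and Psomas~\cite{LP}, who extend the duality method of Cai et al.~\cite{CDW}. In our setting, their bound counts Myerson's revenue for one slot and the full surplus for each of the others. We know of no earlier bounds that are tight in $m$ and $k$ together. Liu and Psomas also ask whether, for independent MHR rounds, a sublinear number of extra bidders lets second-price auctions match the optimal ex-post individually rational auction. Theorem~\ref{t:premium} shows that it does not, already for $m=k$.

\paragraph{Nonlinear urns.}
It is classical that increasing returns can drive an urn process to monopoly~\cite{HLS,AEK}. Our proof of Theorem~\ref{t:urn} follows that line of work and Pemantle's method for excluding unstable limits~\cite{Pemantle}. The new input is that optimal contracts have strictly increasing returns for every MHR distribution.

\section{The Basic Model}\label{s:model}

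There are $k\ge2$ builders. Just before slot $t$, builder $y$ privately learns the reward $v_{y,t}$ that it would earn from the slot. The rewards are independent draws from a distribution $D$ with distribution function $F$. The density $f$ is positive on an open interval $V\subseteq(0,\infty)$ and zero elsewhere. Throughout, $D$ is MHR: the hazard rate $h=f/(1-F)$ is nondecreasing on $V$.

Write $\varphi(v)=v-1/h(v)$ for the virtual value, $W=\E[\max_y v_{y,t}]$ for the expected value of the best block, and $H_k=\sum_{j=1}^k1/j$. ``Exponential'' always means exponential with mean~$1$, in which case $h=1$ and $W=H_k$.

\begin{definition}[Contract]
A \emph{contract} for $m$ slots collects a bid in $V$ from each builder in each slot. As a function of all bids so far, it specifies winning probabilities $q_{y,t}\ge0$ with $\sum_yq_{y,t}\le1$, and a nonnegative \emph{rebate} to each builder. The winner pays its bid.

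The contract is \emph{truthful} if the following holds for every builder, after every history of bids, and for every current reward. When the others bid their rewards from now on, the builder's expected utility is finite and is maximized by doing the same. Builders see all bids from earlier slots.
\end{definition}

A truthful builder's utility in a slot equals its rebate. Requiring nonnegative rebates is therefore the same as requiring ex-post individual rationality in each slot. For example, a second-price auction rebates to the winner the gap between the top two bids.

Let $\Rev(m)$ be the supremum, over truthful contracts, of expected payments minus rebates. Set $\Rev(0)=0$ and
\[
a(m)=\Rev(m)/m .
\]
By Myerson's theorem~\cite{Myerson}, $a(1)=\E[\max_y\varphi(v_{y,1})^+]$. This is at least the revenue of the first-price auction in~\cite{BGR}, which is the expected second-highest reward ($H_k-1$ for exponential rewards). Also $a(m)\le W$.

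We will check truthfulness as follows. Fix a builder and a history, and suppose that the builder bids $b$ now while all other current and future bids are truthful. Let $\bar q(b)$ be its probability of winning the current slot, and let $\bar\rho(b)$ be the expected sum of its current and future rebates. If its reward is $v$, its expected utility is $\bar q(b)(v-b)+\bar\rho(b)$. By Myerson's lemma and backward induction, a contract is truthful if and only if, after every history, $\bar q$ is nondecreasing and
\begin{equation}\label{eq:ic}
\bar\rho(b)=w(b)+\text{a constant},\qquad\text{where}\quad w(b)=\int_{\inf V}^b\bar q(s)\,ds .
\end{equation}
Exchanging the order of integration gives $\E[w(v)]=\E[\bar q(v)/h(v)]$.

The next lemma is proved in Appendix~\ref{a:mono}.

\begin{lemma}[Monotonicity Lemma]\label{l:mono}
The per-slot revenue $a(m)$ is nondecreasing in $m$. Moreover, $0\le\Rev(m+1)-\Rev(m)\le W$ for all $m\ge0$.
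\end{lemma}

\paragraph{Discussion.}
Every proposer has the same commitment power and the same knowledge of $D$, and none builds blocks itself. Builders have fixed identities and do not collude. They treat each contract separately, ignoring any effect on future stakes. Rebates may go to losing builders.

The ban on losses matters. If a proposer could charge entry fees before builders learn their rewards, it could earn $W$ from a single slot, and size would bring no advantage.

\section{The Premium for Size}\label{s:premium}

\subsection{Quantifying the Premium}

Define
\[
\Delta=\Delta(m,k)=\begin{cases}\frac mk\ln\frac{ek}{m}&\text{if }m\le k,\\ 1&\text{if }m\ge k,\end{cases}
\qquad\qquad
\lambda(L)=\sqrt{\frac{\ln(4L)}{L}} .
\]
For $m,k\ge2$ we have $2/k\le\Delta\le1$. The function $\lambda$ is decreasing on $[1,\infty)$. In this section and the next, all implied constants are absolute.

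\begin{theorem}[Characterization of the Premium]\label{t:premium}
Let $m,k\ge2$.
\begin{itemize}
\item[(a)] For every MHR distribution,
\[
1<\frac{a(m)}{a(1)}\le1+O\left(\frac{\Delta}{\log k}\right).
\]
\item[(b)] For exponential rewards, $a(m)-a(1)=\Omega(\Delta)$, and hence $a(m)/a(1)=1+\Theta(\Delta/\log k)$.
\item[(c)] For exponential rewards and $m\ge k$,
\[
\tfrac1{10}\,\lambda(m/k)\le H_k-a(m)\le4\,\lambda(m/k).
\]
\end{itemize}
\end{theorem}

The relevant measure of size is thus the number of slots per builder. Our constant in part~(b) is very small and is not meant for numerical use. The proof of part~(c) does give useful numbers. For $k=5$, we have $a(1)=\sum_{j=1}^5(1-(1-1/e)^j)/j<1.308$, while inequality~\eqref{eq:credit} below gives $a(1000)>1.95$.

Part~(b) also answers the question of~\cite{LP}. A second-price auction with $j$ extra exponential bidders earns $H_{k+j}-1\le a(1)+j/k$. To match $a(m)$ it needs $j=\Omega(k\Delta)$, which is linear in $k$ when $m\ge k$.

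We will use the following fact several times. If $\bar v$ is the largest of $k-1$ independent exponentials and $v$ is one more, then
\begin{equation}\label{eq:exp}
\E[e^{-\bar v}]=1/k,\qquad\text{and so}\qquad\Pr[v\ge\bar v-d]\le e^d/k\quad\text{for }d\ge0.
\end{equation}

\subsection{An Upper Bound for All Contracts}

A builder's rebates remain nonnegative even if its rewards come from a worse distribution than $D$. The next lemma turns this observation into a revenue bound. For $\alpha\in(0,1]$ and $\eta\in(0,1)$, define $\tau$ by $1-F(\tau)=\eta$, and set
\begin{equation}\label{eq:Z}
z(v)=1-\alpha+\alpha\,\frac{\one\{v\le\tau\}}{1-\eta},\qquad Z_{y,t}=\prod_{s<t}z(v_{y,s}).
\end{equation}
Each $Z_{y,t}$ has mean~$1$ and is independent of the rewards in slot $t$.

\begin{lemma}[Change of Measure]\label{l:dual}
There is a function $\psi$ with $0\le\psi\le\alpha/h$, and with $\psi(v)=\alpha/h(v)$ for $v>\tau$, such that
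\[
\Rev(m)\le\sum_{t=1}^m\E\Big[\max_y\big(v_{y,t}-Z_{y,t}\,\psi(v_{y,t})\big)^+\Big].
\]
\end{lemma}

\begin{proof}
The density $zf$ has distribution function $Q=(1-\alpha)F+\alpha\min\{1,F/(1-\eta)\}$. The function $\psi=(Q-F)/f$ has the stated properties.

Fix a truthful contract and a builder $y$. Let $u_t$ be the expected total rebate to $y$ when its first $t$ bids are drawn from $Q$ and all other bids are drawn from $F$. This is finite because $z$ is bounded. The experiments that define $u_{t-1}$ and $u_t$ differ only in $y$'s bid in slot $t$. Given the history before that slot, \eqref{eq:ic} shows that their expected rebates differ by
\[
\int_V\bar q(s)\,(Q(s)-F(s))\,ds=\E[\bar q(v)\psi(v)].
\]
In both experiments, the history has density $Z_{y,t}$ relative to its true law. Hence $u_{t-1}-u_t=\E[Z_{y,t}\psi(v_{y,t})q_{y,t}]$. Since $u_m\ge0$, the true expected rebate satisfies
\[
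u_0\ge\sum_t\E[Z_{y,t}\psi(v_{y,t})q_{y,t}].
\]
The revenue is therefore at most $\sum_t\E[\sum_yq_{y,t}(v_{y,t}-Z_{y,t}\psi(v_{y,t}))]$. The lemma follows because $\sum_yq_{y,t}\le1$.
\end{proof}

\subsection{Two Contracts}

\paragraph{The loyalty contract.}
This contract is designed for few slots. It has parameters $\eta\in(0,1)$ and $\delta\in(0,1]$. A builder is a \emph{member} if it has bid above $\tau$ in an earlier slot. Let $Z_{y,t}$ be $0$ for members and $(1-\eta)^{-(t-1)}$ for nonmembers; under truthful bidding this is~\eqref{eq:Z} with $\alpha=1$. A bid $b$ by builder $y$ receives the score
\[
b-\frac{1-\delta+\delta Z_{y,t}}{h(b)},
\]
and the highest score wins if it is nonnegative. Scores are strictly increasing in bids, so ties have probability zero.

Fix a builder $y$. Let $w^1_t$ and $w^0_t$ be the functions $w$ from~\eqref{eq:ic} that $y$ would have in slot $t$ as a member and as a nonmember. They depend on the history only through the other builders' statuses. For $\sigma\in\{0,1\}$, define
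\[
K^\sigma_t=\sum_{s>t}\E\big[w^\sigma_s(v_{y,s})\,\big|\,\text{the others' statuses in slot }t\big],
\]
where the others bid truthfully. A member who bids $b$ receives the rebate $w^1_t(b)$. A nonmember receives
\[
w^0_t(b)-\one\{b>\tau\}\,(K^1_t-K^0_t).
\]
In words, the value of membership is deducted from the rebate for the bid that earns it.

\begin{lemma}[Loyalty Contract]\label{l:loyalty}
Suppose that $w^0_t(\tau)\ge K^1_t-K^0_t$ after every history. Then the rules above define a truthful contract with revenue
\[
\sum_{t}\sum_y\E\big[q_{y,t}\big(v_{y,t}-Z_{y,t}/h(v_{y,t})\big)\big].
\]
\end{lemma}

\begin{proof}
The hypothesis makes all rebates nonnegative, and $\bar q$ is nondecreasing. We show by backward induction that a builder with status $\sigma$ in slot $t$ has $\bar\rho(b)=w^\sigma_t(b)+K^\sigma_t$, which gives~\eqref{eq:ic}. This is clear for $t=m$. For $t<m$, the induction hypothesis says that a builder who leaves slot $t$ with status $\sigma'$ expects later rebates of $K^{\sigma'}_t$. Adding the current rebate proves the claim, whether or not the status changes.

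Builder $y$ starts as a nonmember, so its expected total rebate is $\sum_t\E[w^0_t(v_{y,t})]$. The variable $Z_{y,t}$ has mean~$1$, is independent of $w^0_t(v_{y,t})$, and vanishes when $y$ is a member. Hence
\[
\E[w^0_t(v_{y,t})]=\E[Z_{y,t}w^0_t(v_{y,t})]=\E[Z_{y,t}q_{y,t}/h(v_{y,t})].\qedhere
\]
\end{proof}

\paragraph{The credit contract.}
This contract is designed for exponential rewards and $L=m/k\ge1$. Set
\[
\beta=\sqrt{2L\ln(4L)},\qquad w_j(b)=\int_0^bF(s)^{j-1}\,ds\quad(1\le j\le k).
\]
Then $w_j\ge w_k$ and $\E[w_j(v)]=1/j$. Each builder starts with a balance of $\beta+1/k$, and it is \emph{active} while its balance is at least $1/k$. The highest active bidder wins each slot. For a given builder, let $j$ be one plus the number of other active builders.
\begin{itemize}
\item An active builder who bids $b$ receives an immediate rebate of $w_j(b)-w_k(b)$, and its balance changes by $w_k(b)-1/k$.
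\item An inactive builder receives an immediate rebate of $1/j-1/k$, and its balance does not change.
\item At the end of the last slot, each builder receives its balance as a further rebate.
\end{itemize}

\begin{lemma}[Credit Contract]\label{l:credit}
The credit contract is truthful. With $\eps=(4L)^{-1/2}$, it shows that
\begin{equation}\label{eq:credit}
H_k-a(m)\le\sqrt2\,\lambda(L)+\frac1m+\frac{2\eps}{1-\eps}.
\end{equation}
\end{lemma}

\begin{proof}
Balances and rebates are never negative. Under truthful bidding each balance is a martingale. A builder's immediate rebate has mean $1/j-1/k$ whether or not it is active, and $j$ does not depend on its own bids. An active builder therefore has $\bar q(b)=F(b)^{j-1}$, and $\bar\rho(b)$ equals $w_j(b)$ plus a constant. An inactive builder has $\bar q=0$ and constant $\bar\rho$. So~\eqref{eq:ic} holds.

Next we bound the chance of becoming inactive. We have $w_k(v)=\E[(v-\bar v)^+\mid v]$, so Jensen's inequality and~\eqref{eq:exp} give $\E[w_k(v)^2]\le2/k$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that $\E[e^{-s(w_k(v)-1/k)}]\le e^{s^2/k}$ for $s\ge0$. Apply Doob's maximal inequality with $s=\beta/(2L)$. A balance falls by more than $\beta$ within $m$ slots with probability at most $e^{-s\beta+Ls^2}=\eps$.

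Thus in slot $t$ the builders are inactive independently, each with some probability $\eps_t\le\eps$. The expected winning bid is
\[
\int_0^{1-\eps_t}\frac{1-(1-s)^k}{s}\,ds\ge H_k-\frac{\eps}{1-\eps}.
\]
Since $j-1\sim\Bin(k-1,1-\eps_t)$, the immediate rebates in the slot have expected sum
\[
k\,\E[1/j]-1=\frac{1-\eps_t^k}{1-\eps_t}-1\le\frac{\eps}{1-\eps}.
\]
The final balances have expected sum $k\beta+1$, which is $\sqrt2\lambda(L)+1/m$ per slot.
\end{proof}

\subsection{Proof of Theorem~\ref{t:premium}}

\paragraph{Part (a), strict inequality.}
By Lemma~\ref{l:mono}, it suffices to take $m=2$. Use the loyalty contract, choosing $\tau\in V$ above some point at which $\varphi$ is positive. The first slot is allocated as in Myerson's auction, so $w^0_1(\tau)$ is positive and independent of $\delta$.

As $\delta\to0$, the allocation of the second slot converges almost surely to Myerson's, for any statuses. Since $\E[1/h(v)]\le\E[v]<\infty$, dominated convergence gives $K^1_1-K^0_1\to0$. Fix $\delta$ small enough for Lemma~\ref{l:loyalty} to apply. The revenue is then $a(1)+J(1)$, where $J$ is the affine function
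\[
J(s)=\sum_y\E\Big[q_{y,2}\Big(v_{y,2}-\frac{1-s+sZ_{y,2}}{h(v_{y,2})}\Big)\Big].
\]
We have $J(0)\le a(1)$. If $q$ were replaced by Myerson's allocation, which is independent of the $Z_{y,2}$'s, the sum would equal $a(1)$ for every $s$.

At $s=\delta$, our allocation maximizes the integrand pointwise, and Myerson's is strictly worse with positive probability. Indeed, take a continuity point of $h$ at which $\varphi>0$. If the top two rewards are close enough to this point and only the lower one belongs to a member, then Myerson's winner does not have the highest score. Hence $J(\delta)>a(1)\ge J(0)$, and so $J(1)>a(1)$.

\paragraph{Part (a), upper bound.}
The expected largest of $k$ MHR samples is at most $H_k/(H_k-1)$ times the expected second-largest~\cite[proof of Theorem~5.1]{BGR}. Since $a(m)\le W$, this settles the case $m\ge k$ and the case of bounded $k$. So let $k$ be large and $m\le k$.

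Set $\Lambda=\ln(ek/m)$, and apply Lemma~\ref{l:dual} with $\alpha=1$ and $\eta=e\Lambda/k<1$. Fix a slot $t$. Write $v_{y,t}=g(u_y)$, where $g(s)=F^{-1}(1-e^{-s})$ and the $u_y$'s are independent exponentials. The slope of $g$ at $s$ is $1/h(g(s))$, so $g$ is concave. Let $u=\max_yu_y$ and $B=\varphi(g(u))^+$. Then $\E[B]=a(1)$, and concavity gives $B\ge g(u-1)$ when $u>1$.

Put $s_0=\frac12\ln k$ and $\kappa=g(s_0)/s_0$. Beyond $s_0$, the slope of $g$ is at most $\kappa$. Considering the cases $u\ge s_0+1$ and $u<s_0+1$ separately, we get, for every $s>0$,
\begin{equation}\label{eq:slope}
(g(s)-B)^+\le\kappa\,(s+1-u)^++\kappa s_0\one\{u<s_0+1\}.
\end{equation}
Also $\Pr[u<s_0+1]\le e^{-\sqrt k/e}\le\frac12$. Hence $a(1)\ge g(s_0)/2$, and $\kappa\le4a(1)/\ln k$.

Consider the terms $v_{y,t}-Z_{y,t}\psi(v_{y,t})$ in Lemma~\ref{l:dual}. If $Z_{y,t}>0$, then $Z_{y,t}\ge1$, so the term is at most $\max\{B,\tau\}$, where $\tau=g(\ln(1/\eta))$. If $Z_{y,t}=0$, the term is $g(u_y)$; this happens with probability at most $m\eta$, independently of the current rewards. By~\eqref{eq:slope}, the contribution of slot $t$ exceeds $a(1)$ by at most
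\[
\kappa\Big(\E\big[(\ln(e/\eta)-u)^+\big]+km\eta\,\E\big[(u_1+1-u)^+\big]+s_0e^{-\sqrt k/e}\Big).
\]
Since $\Pr[u\le s]\le\exp(-ke^{-s})$, the first expectation is at most $\int_\Lambda^\infty e^{-x}\,dx/x\le m/k$. The second is at most $\Pr[u_1\ge u-1]\le e/k$, by~\eqref{eq:exp}. The excess is therefore $O(\kappa\Delta)=O(a(1)\Delta/\log k)$.

\paragraph{Part (b).}
By Lemma~\ref{l:mono}, assume that $m\le k$, and again let $\Lambda=\ln(ek/m)$. Use the loyalty contract with $\delta=1$ and $\eta=e^{-23}\Lambda/(2k)$. Then $m\eta\le\frac12$, so every $Z_{y,t}$ lies in $[0,2]$.

We first check the hypothesis of Lemma~\ref{l:loyalty}. A builder can win only if its bid is at least the highest competing bid minus~$2$. By~\eqref{eq:exp}, $K^1_t-K^0_t\le K^1_t\le e^2m/k$. On the other hand, every $b\ge\tau-21$ satisfies $e^{2-b}\le\Lambda/(2k)\le\frac12$. Such a bid wins whenever all other bids are below $b-2$, which has probability $(1-e^{2-b})^{k-1}\ge e^{-\Lambda}$. Hence
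\[
w^0_t(\tau)\ge21e^{-\Lambda}=\frac{21m}{ek}\ge\frac{e^2m}{k}.
\]

The lemma now gives revenue $\sum_t\E[\max_y(v_{y,t}-Z_{y,t})^+]$. We compare the $t$th term with $a(1)=\E[\max_y(v_{y,t}-1)^+]$ by replacing $1$ with $Z_{y,t}$ for one builder at a time. At builder $y$'s step, let $B$ be the positive part of the best competing score. For $x\ge0$ we have $\E[\max\{v_{y,t}-x,B\}\mid B]=B+e^{-B-x}$, so the step gains
\[
\E[e^{-B}]\,\big(\E[e^{-Z_{y,t}}]-e^{-1}\big).
\]
The first factor is at least $1/k$, by~\eqref{eq:exp}. The function $e^{-x}$ lies above its tangent at $x=1$, and exceeds it by $1-2/e$ at $x=0$. So the second factor is at least $(1-2/e)\Pr[Z_{y,t}=0]\ge(1-2/e)(t-1)\eta/2$. Summing over builders and averaging over slots,
\[
a(m)-a(1)\ge(1-2/e)(m-1)\eta/4=\Omega(\Delta).
\]
The statement about the ratio follows from $a(1)\le H_k$ and part~(a).

\paragraph{Part (c).}
Let $L=m/k$. The right-hand side of~\eqref{eq:credit} is at most $\sqrt2\lambda(L)+2.5/\sqrt L\le4\lambda(L)$, which is the upper bound.

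For the lower bound, apply Lemma~\ref{l:dual} with $\eta=1/k$ and $\alpha=\lambda(L)/\sqrt8<1$. Then $\E[z(v)^2]=1+\alpha^2/(k-1)$, so
\[
\alpha\,\E[Z_{y,t}^2]\le\alpha e^{2\alpha^2L}=\Big(\frac{\ln(4L)}{2\sqrt{4L}}\Big)^{1/2}\le e^{-1/2}.
\]
Fix a slot, let $v^{(1)}\ge v^{(2)}$ be its top two rewards, and let $Z$ be the variable $Z_{y,t}$ of the top builder. By symmetry, $Z$ has the law of $Z_{1,t}$ and is independent of the slot's rewards. With $\xi=Z\psi(v^{(1)})$, the maximum in Lemma~\ref{l:dual} is at most
\[
\max\{v^{(1)}-\xi,\,v^{(2)}\}=v^{(1)}-\xi+\big(\xi-(v^{(1)}-v^{(2)})\big)^+.
\]
We have $\E[\xi]\ge\alpha\Pr[v^{(1)}>\tau]\ge\alpha(1-1/e)$. The gap $v^{(1)}-v^{(2)}$ is exponential and $\xi\le\alpha Z$, so the last term has mean at most $\alpha^2\E[Z^2]/2$. Therefore
\[
H_k-a(m)\ge\alpha\big(1-e^{-1}-\tfrac12e^{-1/2}\big)\ge\lambda(L)/10.
\]
This completes the proof of Theorem~\ref{t:premium}.\qed

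\section{Concentration at Equilibrium}\label{s:econ}

\subsection{Competition Between Identical Proposers}

There are $n\ge2$ proposers with stakes $\pi_i\ge0$ and shares $x_i=\pi_i/\sum_j\pi_j$. Time is divided into windows of $N$ slots. At the start of a window, each slot is independently assigned to proposer $i$ with probability $x_i$, and the schedule is announced. A proposer with $m$ slots in the window earns $\Rev(m)$.

A proposer with share $x$ therefore has expected revenue, per slot of the window, equal to
\begin{equation}\label{eq:G}
G(x)=\frac{\E[\Rev(\Bin(N,x))]}{N}=x\,\mu(x),\qquad\text{where}\quad\mu(x)=\E\big[a(1+\Bin(N-1,x))\big].
\end{equation}
The function $\mu$ plays the role of the reward multiplier of~\cite{BGR}, but it depends on a proposer's share rather than on its identity. We have $G'(x)=\E[\Rev(m+1)-\Rev(m)]$ for $m\sim\Bin(N-1,x)$. So Lemma~\ref{l:mono} shows that
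\begin{equation}\label{eq:Gprime}
\mu\text{ is nondecreasing}\qquad\text{and}\qquad0\le G'\le W.
\end{equation}

In the \emph{staking game}, proposers choose their stakes simultaneously, and proposer $i$ has utility $U_i=G(x_i)-c\pi_i$ for a cost $c>0$. If nobody stakes, a uniformly random proposer is given share~$1$. We measure concentration by the Herfindahl index $\sum_ix_i^2$. If every slot were sold in a separate auction, $\mu$ would be constant, and the unique pure equilibrium would have equal shares and index $1/n$~\cite[Section~3]{BGR}.

\subsection{Quantifying the Concentration}

\begin{theorem}[A Cube-Root Law for Concentration]\label{t:eq}
There is an absolute constant $M_0$ such that the following holds. Let rewards be exponential, let $k,n\ge2$ and $c>0$, and suppose that $M=N/(kH_k)\ge M_0$. Define
\[
x^*=\frac1{H_k}\Big(\frac{\ln M}{M}\Big)^{1/3}.
\]
The staking game has a mixed Nash equilibrium, and in every mixed Nash equilibrium:
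\begin{itemize}
\item[(a)] proposers with share $\Omega(x^*)$ hold at least half of the stake in expectation;
\item[(b)] $\E[\sum_ix_i^2]=\Theta(x^*+1/n)$.
\end{itemize}
\end{theorem}

Entry stops helping once $n$ exceeds about $1/x^*$. For $N=\lceil M_0kH_k\rceil$, the expected largest share is $\Omega(1/\log k+1/n)$, since the largest share is at least the index. This is the order of the upper bound that Theorems~3.3 and~5.1 of~\cite{BGR} give for heterogeneous proposers. Longer windows lower $x^*$, because more proposers can then reach an efficient size.

Let $\ell(x)=W-\mu(x)$ be the value per slot that a proposer with share $x$ fails to collect. The share $x^*$ balances this loss against the cost of diluting one's own stake, which is about $Wx$.

\begin{lemma}\label{l:loss}
For exponential rewards, if $L=Nx/k\ge2$, then $\ell(x)=\Theta(\lambda(L))$.
\end{lemma}

\begin{proof}
Let $m=1+\Bin(N-1,x)$. Its mean lies in $[Nx,Nx+1]$ and its variance is at most $Nx$. By Chebyshev's inequality, $\Pr[m<Nx/2]\le4/(Nx)\le2/L$. Since $W-a(m)\le1$ always, Theorem~\ref{t:premium}(c) gives $\ell(x)\le4\lambda(L/2)+2/L$.

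By Markov's inequality, $\Pr[m\le3Nx]\ge\frac12$. Lemma~\ref{l:mono} and Theorem~\ref{t:premium}(c) then give $\ell(x)\ge\lambda(3L)/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eq}]
Rescale stakes so that $c=1$. Existence is shown in Appendix~\ref{a:exist}. Take $M_0$ large enough that $x^*\le\frac12$ and $L^*=Nx^*/k=M^{2/3}(\ln M)^{1/3}\ge2$. Lemma~\ref{l:loss} gives
\begin{equation}\label{eq:balance}
\ell(x^*)=\Theta(\lambda(L^*))=\Theta(Wx^*).
\end{equation}
Both claims are trivial for $n<4$, so let $n\ge4$.

Fix an equilibrium, and let $S$ be the expected total stake. Then $S>0$, since otherwise a tiny stake would be a profitable deviation. Define
\begin{equation}\label{eq:Gamma}
\Gamma=W-S=\E\Big[\sum_ix_i\ell(x_i)\Big]+\sum_i\E[U_i].
\end{equation}
Every term on the right is nonnegative, because a proposer can stake nothing.

\emph{Bounding $\Gamma$.} Let $x'=\max\{x^*,2/n\}\le\frac12$. Some proposer has expected utility at most $\Gamma/n$. Suppose that it deviates to the stake $Sx'/(1-x')$, and let $X$ be its resulting share. Jensen's inequality gives $\E[X]\ge x'$.

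By~\eqref{eq:Gprime}, $\ell(x)$ is nonincreasing and $x\ell(x)=Wx-G(x)$ is nondecreasing. Hence $X\ell(X)\le(X+x')\ell(x')$, and so $\E[G(X)]\ge x'(W-2\ell(x'))$. The new stake costs at most $x'(S+2Wx')$. The deviation is not profitable, so
\[
x'\big(\Gamma-2\ell(x')-2Wx'\big)\le\Gamma/n\le x'\Gamma/2.
\]
Together with~\eqref{eq:balance}, this gives
\begin{equation}\label{eq:Gbound}
\Gamma\le4\ell(x')+4Wx'\le CWx'
\end{equation}
for an absolute constant $C$.

\emph{Part (a).} Fix $\theta\in(0,\frac14]$. Once $M_0$ is large in terms of $\theta$, we have $\theta L^*\ge2$ and $\lambda(\theta L^*)\ge\lambda(L^*)/\sqrt{2\theta}$. By Lemma~\ref{l:loss} and~\eqref{eq:balance}, we can therefore choose $\theta$, and then $M_0$, so that $\ell(\theta x^*)\ge2CWx^*$.

Let $P$ be the expected total share of the proposers whose shares are at most $\theta x^*$. If $n<2/x^*$, then $P\le n\theta x^*\le\frac12$. Otherwise $x'=x^*$, and \eqref{eq:Gamma} and~\eqref{eq:Gbound} give $P\,\ell(\theta x^*)\le CWx^*$. Again $P\le\frac12$.

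\emph{Part (b).} The index is always at least $1/n$, and by part~(a) its mean is at least $\theta x^*/2$.

For the upper bound, let proposer $i$ multiply its random stake by $1-\delta$. The derivative of its expected utility at $\delta=0$ is $\E[\pi_i-G'(x_i)x_i(1-x_i)]$; we may differentiate under the expectation because $G'$ is bounded. At equilibrium this derivative is nonpositive, so~\eqref{eq:Gprime} gives $\E[\pi_i]\le W\,\E[x_i(1-x_i)]$. Summing over $i$ yields $S\le W(1-\E[\sum_ix_i^2])$. By~\eqref{eq:Gbound},
\[
\E\Big[\sum_ix_i^2\Big]\le\Gamma/W\le Cx'.\qedhere
\]
\end{proof}

\section{Concentration in the Long Run}\label{s:prob}

\subsection{Reinvestment Across Windows}

We now return to general MHR distributions and let proposers restake what they earn. There are $n\ge2$ proposers with positive initial stakes. Let $\pi_{i,t}$ and $x_{i,t}$ be the stake and share of proposer $i$ before window $t$. The $N$ slots of the window are assigned as in Section~\ref{s:econ}. If proposer $i$ receives $m_{i,t}$ of them, then
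\[
\pi_{i,t+1}=\pi_{i,t}+\Rev(m_{i,t}).
\]
Each contract is credited with its expected revenue. Thus, as in~\cite[Section~4]{BGR}, the only randomness is in the choice of proposers. For $N=1$ this is the classical P\'olya urn, in which every share converges almost surely to a positive limit.

\subsection{Quantifying the Speed of Monopolization}

\begin{theorem}[Monopoly Among Identical Proposers]\label{t:urn}
For every MHR distribution, all $k,n,N\ge2$, and all positive initial stakes, there is almost surely a proposer $i$ with $x_{i,t}\to1$. Moreover, almost surely
\[
1-x_{i,t}=t^{-\left(1-a(1)/a(N)\right)+o(1)}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:urn}. As $\eps\to0$, the number of windows until one proposer holds a $1-\eps$ share is therefore $(1/\eps)^{p+o(1)}$, where $p=a(N)/(a(N)-a(1))$. This is the exponent in Theorem~4.2 of~\cite{BGR} for two producers with multipliers $a(N)$ and $a(1)$, although here the winner has no inherent advantage.

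By Theorem~\ref{t:premium}, $p=\Omega(\log k/\Delta(N,k))$ for every MHR distribution, and exponential rewards attain this order. For those rewards, $p$ is $\Theta(k)$ with windows of two slots and $\Theta(\log k)$ with windows of at least $k$ slots. Adding builders slows monopolization, but no number of builders prevents it.

\appendix

\section{Proof of Lemma~\ref{l:mono}}\label{a:mono}

Take a truthful contract for $m\ge1$ slots. Given $m+1$ slots, run $m+1$ copies of it on the same bids, with the $j$th copy skipping slot $j$. Add up their winning probabilities and their rebates, and divide both by $m$. Each slot is used by exactly $m$ copies, so the result is a contract. Each copy satisfies~\eqref{eq:ic} with nondecreasing $\bar q$, including in the slot that it skips, where $\bar q=0$ and $\bar\rho$ is constant. These conditions are preserved by nonnegative combinations, so the new contract is truthful. It earns $(m+1)/m$ times the original revenue. Hence $a(m+1)\ge a(m)$, and in particular $\Rev$ is nondecreasing.

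Now take a truthful contract for $m+1\ge2$ slots. Delete the last slot, and add each builder's conditional expected rebate from that slot to its rebate in slot $m$. The functions $\bar q$ and $\bar\rho$ of the first $m$ slots do not change, so the result is truthful. The revenue falls by the expected winning bid of the deleted slot, which is at most $W$. Hence $\Rev(m+1)\le\Rev(m)+W$. For $m=0$, this is the bound $a(1)\le W$.\qed

\section{Existence of an Equilibrium in Theorem~\ref{t:eq}}\label{a:exist}

We use a theorem of Reny~\cite[Proposition~5.1 and Corollary~5.2]{Reny}. A game with compact Hausdorff strategy sets and bounded measurable payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the mixed extension is \emph{payoff secure}. Payoff security means that, at every mixed profile and for every $\delta>0$, each player has a strategy that earns at least its current payoff minus $\delta$ against all nearby strategies of the others.

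With $c=1$, stakes above $W$ are worse than staking nothing, so we may restrict stakes to $[0,W]$. The payoffs are continuous away from the origin. At the origin their sum is $G(1)$, and elsewhere it is at most $\sum_ix_i\mu(x_i)\le G(1)$. So the sum is upper semicontinuous.

For payoff security, let a player replace its random stake $\pi_i$ by $\max\{\pi_i,\delta/2\}$, where $\delta$ is small. Since $G$ is nondecreasing, this loses at most $\delta/2$. The new stake is bounded away from zero, so its expected payoff is continuous in the others' mixed strategies.\qed

\section{Proof of Theorem~\ref{t:urn}}\label{a:urn}

In this appendix, constants may depend on $D$, $k$, $n$, $N$, and the initial stakes. Write $\E_t$ for expectation given the history before window $t$. Let $S_t=\sum_i\pi_{i,t}$ and $R_{i,t}=\Rev(m_{i,t})$. Each window adds between $Na(1)$ and $Na(N)$ to the total stake, so $S_t=\Theta(t)$. By~\eqref{eq:G}, $\E_t[R_{i,t}]=Nx_{i,t}\mu(x_{i,t})$.

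Lemma~\ref{l:mono} gives
\[
\mu'(x)\ge(N-1)(1-x)^{N-2}\big(a(2)-a(1)\big).
\]
By Theorem~\ref{t:premium}(a), $\mu$ is therefore strictly increasing, from $\mu(0)=a(1)$ to $\mu(1)=a(N)$.

\paragraph{The shares converge.}
For a set $J$ of proposers, expanding $1/S_{t+1}$ gives
\[
\E_t\Big[\sum_{i\in J}(x_{i,t+1}-x_{i,t})\Big]=\frac N{S_t}\sum_{i\in J}\sum_{l\notin J}x_{i,t}x_{l,t}\big(\mu(x_{i,t})-\mu(x_{l,t})\big)+O(t^{-2}).
\]
If $J$ consists of the $j$ largest proposers at time $t$, the double sum is nonnegative. Their total share at time $t+1$ is at most the sum of the $j$ largest shares at that time. So the sum of the $j$ largest shares is a bounded submartingale up to summable errors. Almost surely it converges, and its nonnegative drift terms are summable.

Hence the sorted shares converge, say to $y_1\ge\dots\ge y_n$. Since $\sum_t1/S_t=\infty$, summability for $j=1$ forces $\sum_ly_1y_l(\mu(y_1)-\mu(y_l))=0$. Thus every $y_l$ is $0$ or $y_1$. Shares move by $O(1/t)$ per window, so each individual share converges either to $0$ or to $y_1\ge1/n$.

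\paragraph{Only one limit is positive.}
Fix $i\ne j$ and let $X_t=\ln(\pi_{i,t}/\pi_{j,t})$. Call $t$ \emph{good} if both $x_{i,t}$ and $x_{j,t}$ are at least $1/(2n)$. If both shares converge to $y_1$, then all large $t$ are good and $X_t\to0$. We show that this event has probability zero.

At a good time,
\[
X_{t+1}-X_t=\frac N{S_t}\big(\mu(x_{i,t})-\mu(x_{j,t})\big)+\xi_t+O(t^{-2}),
\]
where $\xi_t$ is $R_{i,t}/\pi_{i,t}-R_{j,t}/\pi_{j,t}$ minus its conditional mean. We have $|\xi_t|=O(1/t)$. Also $\E_t[\xi_t^2]=\Omega(t^{-2})$, because each of $i$ and $j$ receives all $N$ slots with probability at least $(2n)^{-N}$.

At good times, set $\zeta_t=\xi_t$ if $X_t\ge0$ and $\zeta_t=-\xi_t$ otherwise. At other times, let $\zeta_t=\pm1/t$ according to an independent fair coin, which we add to the history. The drift term above has the sign of $X_t$, so at good times
\[
|X_{t+1}|\ge|X_t|+\zeta_t-O(t^{-2}).
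\]
Let $T_t=\sum_{s\ge t}\zeta_s$, which is a convergent sum of martingale differences. On the event that we want to exclude, summing the last inequality gives $T_t\le C/t$ for all large $t$, where $C$ is a constant. It thus suffices to show, for each $t_0$, that the event
\[
\mathcal E=\{T_t\le C/t\text{ for all }t\ge t_0\}
\]
has probability zero.

We have $\E_t[T_t]=0$ and $\E_t[T_t^2]=\Theta(1/t)$. Azuma's inequality gives $\E_t[T_t^4]=O(t^{-2})$. By H\"older's inequality,
\[
\E_t[T_t^+]=\tfrac12\E_t|T_t|\ge\frac{\E_t[T_t^2]^{3/2}}{2\,\E_t[T_t^4]^{1/2}}=\Omega(t^{-1/2}).
\]
The Paley--Zygmund inequality now shows that, for all large $t$, the conditional probability of $T_t>C/t$ is at least a positive constant. So the conditional probability of $\mathcal E$ stays bounded away from~$1$. By L\'evy's zero-one law it converges to the indicator of $\mathcal E$, and hence $\Pr[\mathcal E]=0$.

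\paragraph{The rate.}
We now know that some share $x_{i,t}$ tends to~$1$. Then $\E_t[S_{t+1}-S_t]\to Na(N)$, and the strong law for martingales gives $S_t/t\to Na(N)$.

Every proposer $j$ receives a slot in window $t$ with conditional probability at least $x_{j,t}=\Omega(1/t)$. By the conditional Borel--Cantelli lemma, $\pi_{j,t}\to\infty$. Let
\[
Y_t=\ln\pi_{j,t+1}-\ln\pi_{j,t}=\ln(1+R_{j,t}/\pi_{j,t}).
\]
Since $R_{j,t}$ is bounded, on the event $x_{j,t}\to0$ we have
\[
\E_t[Y_t]=(1+o(1))\,\frac{N\mu(x_{j,t})}{S_t}=(1+o(1))\,\frac{a(1)}{a(N)\,t}.
\]
Moreover, $\E_t[Y_t^2]=O(\E_t[R_{j,t}]/\pi_{j,t})=O(1/t)$ always. Hence $\sum_{t\ge2}(Y_t-\E_t[Y_t])/\ln t$ converges almost surely, and Kronecker's lemma gives $\sum_{s\le t}(Y_s-\E_s[Y_s])=o(\ln t)$.

It follows that $\pi_{j,t}=t^{a(1)/a(N)+o(1)}$ for every $j\ne i$. Summing over these $j$ and dividing by $S_t$ proves the theorem.\qed

\end{document}
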